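\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FE}{\mathrm{FE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\begin{document}

\title{\textbf{Derivative-free optimization with arbitrary smooth surrogates: an additive evaluation bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Surrogate models learned during a run often save function evaluations in Derivative-Free Optimization (DFO). We bound the number of evaluations in terms of the size of the model family and the quality of its best member. Let $f:\R^n\to\R$ be continuously differentiable and accessible through exact values, with a known bound $\Delta$ on its initial optimality gap. Given any $N$ continuously differentiable models, a deterministic method reaches an $\epsilon$-stationary iterate within $\mathcal{O}(n+\log N+n\ell\Delta\epsilon^{-2})$ evaluations. Here $\ell$ is the smallest Lipschitz constant of $\nabla f-\nabla m$ over the models $m$, and it need not be known. The hidden constant is absolute. The result extends to countable families with a prior and to models that are accurate only locally. For worst-case families, the bound is optimal among deterministic methods when $n\ge2$, $\log N\geq Cn$ and $\ell\Delta\epsilon^{-2}\le cn/\log n$, with absolute constants $C,c$. If $\ell$ is known, a variant also stops and outputs a stationary point, at the price of a factor $\log(2n)$ in the last term. Only evaluations are counted: the method is not computationally efficient.
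\end{abstract}

\section{Introduction}

We study the minimization of a continuously differentiable, possibly nonconvex function $f:\R^n\to\R$ of which only values can be computed. Such problems are the subject of Derivative-Free Optimization (DFO) \cite{LMW}. Since a value may require a simulation or an experiment, methods are compared by the number of evaluations they make before reaching an \emph{$\epsilon$-stationary} point, that is, a point with $\|\nabla f(x)\|\le\epsilon$.

If $\nabla f$ is $L$-Lipschitz and $f(x_0)-\inf f\le\Delta$, gradient descent with finite differences needs $\mathcal{O}(nL\Delta\epsilon^{-2})$ evaluations; see \cite{Gra} for an adaptive version. Recent lower bounds show that this cannot be improved in high dimension \cite{PTJ,XY}. Savings must therefore come from structure in $f$, and a popular way to look for structure is to train a surrogate model on the values already computed.

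The experience with this idea is mixed. Neural surrogates accelerated implicit filtering in \cite{IHGZ}, whereas surrogate gradients did not improve on finite differences in \cite{GSV}. The experiments in \cite{BX} point to the role given to the model and to the radius within which it is reliable. Our starting point is the work of Taminiau, Massart and Grapiglia \cite{TMG}. They fit a model to past values and approximate gradients, and follow its gradient while $f$ decreases sufficiently. The leading term of their evaluation bound is proportional to
\[
\frac{1+\frac{S}{2(n+1)}}{1+S}\,(n+1)\,\epsilon^{-2},
\]
where $S$ is the average number of successful surrogate steps per iteration. The factor $n$ disappears when $S\ge n$. However, $S$ is observed only after the run, and the analysis does not relate it to the objective or to the model family. This leaves open when a family guarantees a gain, and how many evaluations the learning costs.

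The closest general result that we know is due to Dong, Yang and Ma \cite{DYM}. Their randomized method combines an online learner with directional finite differences. It visits an approximate second-order stationary point after $\tilde{\mathcal O}(\mathcal C\epsilon^{-8})$ steps, where $\mathcal C$ measures the sequential Rademacher complexity of the family. This bound has no explicit dependence on $n$. It requires, however, that $f$ belong exactly to the family and that all members satisfy uniform bounds on derivatives up to order three. In a different direction, \cite{RQM} uses surrogate gradients as control variates, and raises the question of aggregating several surrogates by online learning.

In this work we show that the costs of learning and of approximation simply add up. Assume that values are exact and that $\Delta$ is known. For every finite family $\mathcal M$ of continuously differentiable models, a deterministic method reaches an $\epsilon$-stationary iterate after at most
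\begin{equation}\label{eq:intro}
C\Big(n+\ln|\mathcal M|+\frac{n\Delta}{\epsilon^2}\,\min_{m\in\mathcal M}\operatorname{Lip}(\nabla f-\nabla m)\Big)
\end{equation}
evaluations, where $C$ is an absolute constant. If the best model were known, the composite gradient method \cite{Nes} with finite differences would give the first and last terms. Not knowing it therefore costs $\mathcal O(1)$ evaluations per bit of its description. No linearity or convexity of the family is needed, and the smoothness constants of $f$ and of the models do not appear. Theorem~\ref{thm:main} is more general: it allows a prior on countably many models, and different models in different regions. Theorem~\ref{thm:lower} gives a matching lower bound for worst-case priors and deterministic methods, when the description length is large and the residual is small compared with the dimension.

We use several classical tools: weighted majority \cite{LW}, mixing of weights to track a changing expert \cite{HW}, first-order corrections of surrogates \cite{ADLT}, and Kaczmarz projections \cite{Kac}. The form of \eqref{eq:intro} recalls the index of resolvability in statistics \cite{BC}. A direct combination of these tools spends $n$ evaluations on each wrong prediction and one on each short surrogate step. We remove the first cost by probing a single direction and charging the resulting errors to the distance travelled. We remove the second by showing that, if the models agree on every second difference, then one evaluation validates a descent path with arbitrarily many steps.

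The result has two limitations. First, computations with the models are not counted, and they are in general intractable. Second, as in \cite{DYM,TMG}, we count evaluations until the first $\epsilon$-stationary iterate, which the method need not recognize. Appendix~\ref{app} adds a deterministic stopping rule when the accuracy parameters of the family are known, with an extra factor $\ln(2n)$ in the last term.

Section~\ref{sec:method} describes the method and proves the upper bound. Section~\ref{sec:models} applies it to neural networks, radial basis functions and quadratic models. Section~\ref{sec:lower} contains the lower bounds.

\section{Surrogate-based procedure}\label{sec:method}

Throughout, $\|\cdot\|$ is the Euclidean norm, $B(a,R)$ is a closed ball, and $B(a,\infty)=\R^n$. A \emph{model} is a continuously differentiable function known to the method. It is \emph{$\ell$-accurate} on a set if $\nabla f-\nabla m$ is $\ell$-Lipschitz there. For twice continuously differentiable functions on a ball, this means $\|\nabla^2f-\nabla^2m\|\le\ell$. Arithmetic is exact, and any choice left open in an algorithm is made by a fixed rule.

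\medskip
\noindent\textbf{Assumption A1} $f$ is continuously differentiable, and a number $\Delta>0$ with $f(x_0)-\inf f\le\Delta$ is known.
\medskip

Algorithm 1 below receives a point $a$, a finitely supported probability $p$ on models, a guess $\ell>0$ and a tolerance $\eta\in(0,\epsilon/20]$. It uses the constants
\[
\delta=\frac{\eta}{50},\qquad r=\frac{\delta}{\ell},\qquad \sigma=\frac{\eta}{4\sqrt n},
\]
and tries to travel a length $r$ downhill. We call a model in the initial support of $p$ \emph{good} if it is $\ell$-accurate on $B(a,2r)$. The algorithm does not know which models are good. It relies on three notions.

\paragraph*{Finite differences.}
Let $\omega$ be a common modulus of continuity, on $B(a,2r)$, of the gradients of the models in the initial support of $p$. If a good model exists, then
\[
\Big|\frac{f(y+tu)-f(y)}{t}-\ip{\nabla f(y)}{u}\Big|\le\omega(t)+\ell t
\qquad (y\in B(a,r),\ \|u\|=1,\ 0<t\le r).
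\]
The right-hand side is known and tends to zero with $t$. To \emph{estimate} a quantity to a given accuracy means to replace the derivatives in it by forward differences, with $t$ small enough for this bound to give that accuracy.

\paragraph*{Curvature tests.}
For $y,z\in B(a,r)$ and $w\in\R^n$, define the \emph{tests}
\[
D_{y,z}(\phi)=\phi(z)-\phi(y)-\ip{\nabla\phi(y)}{z-y},\qquad
G^w_{y,z}(\phi)=\ip{\nabla\phi(z)-\nabla\phi(y)}{w},
\]
with sizes $|D_{y,z}|=\|z-y\|^2$ and $|G^w_{y,z}|=\|z-y\|\|w\|$. For every test $\Lambda$, four evaluations suffice to estimate $\Lambda(f)$, and a good model satisfies $|\Lambda(f)-\Lambda(m)|\le\ell|\Lambda|$. A test is \emph{disputed} if
\[
p\{m:\ |\Lambda(m)-c|\le2\ell|\Lambda|\}\le\tfrac34\qquad\text{for every }c\in\R .
\]

\paragraph*{Consensus.}
Each model carries a correction $v_m\in\R^n$ and predicts the gradient $g_m(y)=\nabla m(y)+v_m$. A vector $\hat g$ is a \emph{consensus} at $y$ if $p\{m:\|g_m(y)-\hat g\|\le\eta\}>\frac34$.

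\medskip
\begin{mdframed}
\noindent\textbf{Algorithm 1:} \texttt{Ensemble}$(a,p,\ell,\eta)$, with $f(a)$ known

\step{Step 0.} Using $n$ evaluations, compute an estimate $g$ of $\nabla f(a)$ to accuracy $\delta$. Set $v_m:=g-\nabla m(a)$ for every $m$, $x:=a$ and $\bar r:=r$.

\smallskip\noindent
While $\bar r>0$ and some model is left, perform a \emph{round}: execute the first of Steps 1--4 that applies, and then normalize the weights $p$.

\step{Step 1.} If a test $\Lambda$ is disputed, compute an estimate $c$ of $\Lambda(f)$ to accuracy $\ell|\Lambda|$. Delete the models with $|\Lambda(m)-c|>2\ell|\Lambda|$.

\step{Step 2.} If there is no consensus at $x$, choose a unit vector $u$ such that
\begin{equation}\label{eq:u}
p\{m:\ |c-\ip{g_m(x)}{u}|>\sigma\}\ge\tfrac1{50}\qquad\text{for every }c\in\R .
\end{equation}
On the $j$-th execution of this step in the call, compute an estimate $c$ of $\ip{\nabla f(x)}{u}$ to accuracy $2^{-j}\delta$. For every $m$, let $d_m=c-\ip{g_m(x)}{u}$, halve the weight of $m$ if $|d_m|>\sigma$, and set $v_m:=v_m+d_mu$.

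\step{Step 3.} If there is a consensus $\hat g$ at $x$ with $\|\hat g\|<\epsilon/2$, delete the models with $\|g_m(x)-\hat g\|\le\eta$.

\step{Step 4.} Choose $s>0$ such that $\omega(s)\le\delta$ and $\bar r/s$ is an integer. Starting from $y_0=x$, set
\[
y_{t+1}=y_t-s\,\hat g_t/\|\hat g_t\|
\]
as long as $ts<\bar r$ and there is a consensus $\hat g_t$ at $y_t$ with $\|\hat g_t\|\ge\epsilon/2$. Let $y=y_K$ be the last point and $\rho=Ks$. Evaluate $f(y)$. If
\begin{equation}\label{eq:accept}
f(y)\le f(x)-\epsilon\rho/8,
\end{equation}
the step is \emph{successful}: set $x:=y$ and $\bar r:=\bar r-\rho$. Otherwise delete the models with
\begin{equation}\label{eq:predict}
m(y)-m(x)+\ip{v_m}{y-x}\le-\epsilon\rho/4 .
\end{equation}

\step{Return} $x,p$.
\end{mdframed}
\medskip

The successive values of $x$ are the \emph{iterates}. Since $\|x-a\|\le r-\bar r$, all the points $y_t$ lie in $B(a,r)$. Step 4 is reached only when there is a consensus at $x$ of norm at least $\epsilon/2$, so $K\ge1$. Step 3 deletes the models that declare $x$ stationary, without checking their claim. If they are right, the goal has already been reached.

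\begin{lemma}\label{lem:good}
Let $m$ be good. As long as no iterate is $\epsilon$-stationary, $m$ is not deleted, its weight is halved at most $n$ times in the call, and $\|\nabla f(x)-g_m(x)\|\le4\delta$ at the current iterate.
\end{lemma}

\begin{proof}
Let $e=\nabla f(x)-g_m(x)$ and $V=(\|e\|^2+\sum d_m^2)^{1/2}$, where the sum runs over the past executions of Step 2. Initially $V\le\delta$. A translation of $e$ increases $V$ by at most its length. The moves of $x$ translate $e$ by a total length of at most $\ell r=\delta$.

In Step 2, write $c=\ip{\nabla f(x)}{u}+\xi$, so that $d_m=\ip{e+\xi u}{u}$. The update of $e$ factors as
\[
e\ \longmapsto\ e+\xi u\ \longmapsto\ e+\xi u-d_mu\ \longmapsto\ e-d_mu .
\]
The middle map is an orthogonal projection that lowers the squared norm by exactly $d_m^2$. Thus the step increases $V$ by at most $2|\xi|$, and all such steps together increase it by at most $2\delta$. It follows that $V\le4\delta$. This bounds $\|e\|$, and it bounds the number of halvings by $16\delta^2/\sigma^2=256n/2500<n$.

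In Step 1 we have $|\Lambda(m)-c|\le2\ell|\Lambda|$, so $m$ is kept. Deletion in Step 3 would imply $\|\nabla f(x)\|<\epsilon/2+\eta+4\delta<\epsilon$. In Step 4, the gradient of $f-m-\ip{v_m}{\cdot}$ has norm at most $4\delta+\ell r=5\delta\le\epsilon/8$ on the segment $[x,y]$. Hence \eqref{eq:predict} for $m$ implies \eqref{eq:accept}, and $m$ is kept.
\end{proof}

We next show that an unsuccessful Step 4 deletes a fixed fraction of the weight. The difficulty is that the majority changes along the path: a model may agree with most of the short steps and rise steeply on the others. We will control the medians of the predictions, which are nearly additive when no test is disputed. For this we need a quantitative case of Kalton's theorem on quasi-linear functionals \cite{Kal}, and we include a proof.

\begin{lemma}\label{lem:kalton}
Let $\psi:\R^n\to\R$ be bounded on the unit sphere, with $\psi(tw)=t\psi(w)$ for all real $t$ and
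$|\psi(w+w')-\psi(w)-\psi(w')|\le\kappa(\|w\|+\|w'\|)$. Then, for all finite families of vectors,
\[
\Big|\psi\Big(\sum_iw_i\Big)-\sum_i\psi(w_i)\Big|\le7\kappa\sum_i\|w_i\| .
\]
\end{lemma}

\begin{proof}
Appending the vector $-\sum_iw_i$ at most doubles the sum of the norms. It therefore suffices to prove $|\sum_i\psi(w_i)|\le\frac72\kappa\sum_i\|w_i\|$ for nonzero vectors with sum zero. Let $W$ equal $w_i/\|w_i\|$ with probability proportional to $\|w_i\|$, and let $W_k$ be the average of $2^k$ independent copies of $W$. Since $\E W=0$, we have $\E\|W_k\|\le2^{-k/2}$, and so $\E\psi(W_k)\to0$. Since $W_{k+1}$ is the average of two copies of $W_k$,
\[
|\E\psi(W_{k+1})-\E\psi(W_k)|\le\kappa2^{-k/2}.
\]
Summing over $k\ge0$ gives $|\E\psi(W)|\le\frac72\kappa$, which is the claim.
\end{proof}

Let $\hat\Lambda$ be the median of $\Lambda(m)$ under $p$, taking the midpoint when there is an interval of medians. Along a path $y_0,\dots,y_K$, we write $D_{i,j}$ and $G^w_{i,j}$ for the tests based at $y_i,y_j$.

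\begin{lemma}\label{lem:path}
Suppose that no test is disputed. Let $y_0,\dots,y_K\in B(a,r)$ have increments $w_t=y_{t+1}-y_t$ of norm $s$, and let $\rho=Ks$. Then
\[
\hat D_{0,K}\le\sum_{t=0}^{K-1}\big(\hat G^{w_t}_{0,t}+\hat D_{t,t+1}\big)+68\,\ell\rho^2 .
\]
\end{lemma}

\begin{proof}
For each test $\Lambda$, some interval of length $4\ell|\Lambda|$ contains $\Lambda(m)$ with probability above $\frac34$, and so contains $\hat\Lambda$. Any four such events intersect. Consequently, for at most four tests,
\begin{equation}\label{eq:four}
\sum_i\pm\Lambda_i=0\quad\Longrightarrow\quad\Big|\sum_i\pm\hat\Lambda_i\Big|\le4\ell\sum_i|\Lambda_i| .
\end{equation}

We use induction on $K$, the case $K=1$ being immediate. For $K\ge2$, let $j=\lfloor K/2\rfloor$, $\rho_1=js$ and $\rho_2=\rho-\rho_1$. The identity $D_{0,K}=D_{0,j}+D_{j,K}+G_{0,j}^{y_K-y_j}$ and \eqref{eq:four} give
\begin{equation}\label{eq:p1}
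\hat D_{0,K}\le\hat D_{0,j}+\hat D_{j,K}+\hat G_{0,j}^{y_K-y_j}+8\ell\rho^2 .
\end{equation}
The function $w\mapsto\hat G^w_{0,j}$ is homogeneous, and it is bounded on the sphere because $p$ has finite support. By \eqref{eq:four}, Lemma~\ref{lem:kalton} applies to it with $\kappa=8\ell\rho_1$. As $56\rho_1\rho_2\le14\rho^2$,
\begin{equation}\label{eq:p2}
\hat G_{0,j}^{y_K-y_j}\le\sum_{t=j}^{K-1}\hat G^{w_t}_{0,j}+14\ell\rho^2 .
\end{equation}
Finally, $G^w_{0,j}+G^w_{j,t}=G^w_{0,t}$ and \eqref{eq:four} give
\begin{equation}\label{eq:p3}
\hat G^{w_t}_{0,j}+\hat G^{w_t}_{j,t}\le\hat G^{w_t}_{0,t}+8\ell\rho s\qquad(j\le t<K).
\end{equation}
Apply the induction hypothesis to $\hat D_{0,j}$ and $\hat D_{j,K}$ in \eqref{eq:p1}, and then use \eqref{eq:p2} and \eqref{eq:p3}. The total error is at most $68\ell(\rho_1^2+\rho_2^2)+30\ell\rho^2$. This is at most $68\ell\rho^2$, because $\rho_1^2+\rho_2^2\le\frac59\rho^2$.
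\end{proof}

Call a round \emph{informative} if it uses at most four evaluations and leaves a total weight of at most $0.99$ before normalization.

\begin{lemma}\label{lem:round}
The vector $u$ in Step 2 exists. Every round other than a successful Step 4 is informative. A successful Step 4 either ends the call or is followed by an informative round.
\end{lemma}

\begin{proof}
Steps 1 and 3 delete at least a quarter of the weight, by definition.

In Step 2, draw $m,m'$ independently from $p$ and let $z=g_m(x)-g_{m'}(x)$. Since there is no consensus, $\|z\|>\eta$ with probability at least $\frac14$. Let $u$ be uniform on $\{\pm n^{-1/2}\}^n$. For fixed $z$ we have $\E\ip{z}{u}^2=\|z\|^2/n$ and $\E\ip{z}{u}^4\le3\|z\|^4/n^2$. By the Paley--Zygmund inequality, $|\ip zu|\ge\|z\|/(2\sqrt n)$ with probability at least $\frac3{16}$. Hence some fixed $u$ satisfies $|\ip zu|>2\sigma$ with probability at least $\frac3{64}$. On this event, whatever $c$ is, one of the two predictions differs from $c$ by more than $\sigma$. This proves \eqref{eq:u}, since $\frac3{128}>\frac1{50}$. The halving then removes a weight of at least $0.01$.

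In Step 4 no test is disputed, so Lemma~\ref{lem:path} applies. We have $\hat D_{t,t+1}\le\omega(s)s\le\delta s$ and $\ell\rho\le\delta$. More than half of the weight is within $\eta$ of the consensus at both $y_0$ and $y_t$. Therefore
\[
\hat G^{w_t}_{0,t}\le\ip{\hat g_t-\hat g_0}{w_t}+2\eta s\le-\ip{\hat g_0}{w_t}+(2\eta-\epsilon/2)s,
\]
and so
\[
\hat D_{0,K}\le-\ip{\hat g_0}{y-x}+(2\eta+69\delta-\epsilon/2)\rho .
\]
More than a quarter of the weight satisfies both $D_{0,K}(m)\le\hat D_{0,K}$ and $\|g_m(x)-\hat g_0\|\le\eta$. For these models, the left-hand side of \eqref{eq:predict} is
\[
D_{0,K}(m)+\ip{g_m(x)}{y-x}\le(3\eta+69\delta-\epsilon/2)\rho\le-\epsilon\rho/4 .
\]
They are all deleted if the step is unsuccessful.

A successful step changes neither the weights nor the corrections. If it leaves $\bar r>0$, there is no consensus of norm at least $\epsilon/2$ at the new iterate, so the next round executes Step 2 or Step 3.
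\end{proof}

We now describe the complete method. It receives, for each $a\in\R^n$, a \emph{prior} $\pi_a$, which is a probability on a countable set of models. The priors may all be equal.

\medskip
\begin{mdframed}
\noindent\textbf{Algorithm 2:} Finite-difference method with an ensemble of surrogates

\step{Step 0.} Given $x_0$, $\epsilon$, $\Delta$ and the priors, evaluate $f(x_0)$. Set $x:=x_0$, $\eta:=\epsilon/20$ and $k:=0$.

\step{Step 1.} Begin phase $k$ with $\ell_k=2^k\epsilon^2/(n\Delta)$. Let $\bar\pi_a$ denote $\pi_a$ conditioned on a finite set of probability at least $1-\frac12\exp(-2^k)$. Set $p:=\bar\pi_x$.

\step{Step 2.} Repeat
\begin{equation}\label{eq:call}
(x,p):=\texttt{Ensemble}\big(x,\ \tfrac12p+\tfrac12\bar\pi_x,\ \ell_k,\ \eta\big).
\end{equation}
Interrupt as soon as no model is left or the phase has used $10^8\cdot2^k$ evaluations.

\step{Step 3.} Keep the current iterate $x$, set $k:=k+1$ and return to Step 1.
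\end{mdframed}
\medskip

We have not tried to optimize the constants. By \eqref{eq:accept} and A1, all iterates belong to
\[
\mathcal L=\{a:\ f(a)\le f(x_0),\ \|a-x_0\|\le8\Delta/\epsilon\}.
\]

\begin{lemma}\label{lem:phase}
Suppose that A1 holds and that \eqref{eq:call} is repeated with fixed parameters $\ell,\eta$. Let $R\in[4r,\infty]$ and $H\ge0$. Suppose that, for each $a\in\mathcal L$, the models that are $\ell$-accurate on $B(a,R)$ have $\bar\pi_a$-probability at least $\frac12e^{-H}$. As long as no iterate is $\epsilon$-stationary, some model is left and the number of evaluations is at most
\[
500\Big(1+\frac{16\Delta}{\epsilon R}\Big)H+1510\,n\Big(1+\frac{8\Delta}{\epsilon r}\Big).
\]
\end{lemma}

\begin{proof}
A call that ends with $\bar r=0$ decreases $f$ by at least $\epsilon r/8$. The number $P$ of calls started thus satisfies $P\le1+8\Delta/(\epsilon r)$. Group the calls into blocks of $\lfloor R/r\rfloor-1\ge R/(2r)$ consecutive calls, with a single block if $R=\infty$. There are at most $1+16\Delta/(\epsilon R)$ blocks.

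Consider a block that starts at $a$, and let $\mathcal G$ be the set of models in the support of $\bar\pi_a$ that are $\ell$-accurate on $B(a,R)$. Every call of the block starts at a point $a'$ with $B(a',2r)\subset B(a,R)$. By Lemma~\ref{lem:good}, the models of $\mathcal G$ survive and are good throughout the block. Suppose that $j$ calls have been started and $i$ informative rounds completed in the block. The weight of each $m\in\mathcal G$ is initially at least $\frac12\bar\pi_a(m)$. It loses a factor of at most $2$ at each later mixing, and is halved at most $n$ times per call. Each informative round divides it by a normalizing constant of at most $0.99$. Therefore
\[
1\ge p(\mathcal G)\ge\tfrac14e^{-H}\,2^{-(j-1)}\,2^{-nj}\,(0.99)^{-i},
\]
which gives $i\le100(H+3nj)$.

The total number of informative rounds is thus
\[
I\le100\Big(1+\frac{16\Delta}{\epsilon R}\Big)H+300nP .
\]
By Lemma~\ref{lem:round}, there are at most $I+P$ successful steps, each using one evaluation. Including Step 0 and one unfinished round, the number of evaluations is at most $nP+4I+(I+P)+4$. This implies the stated bound.
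\end{proof}

For $R\in(0,\infty]$ and $\ell\ge0$, define the \emph{local description length} of $f$ by
\[
H_f(R,\ell)=\sup_{a\in\mathcal L}\ \ln\frac{1}{\pi_a\{m:\ m\text{ is $\ell$-accurate on }B(a,R)\}}\ \in[0,\infty].
\]
Let $\FE(\epsilon)$ be the number of evaluations that Algorithm 2 makes until its first $\epsilon$-stationary iterate.

\begin{theorem}\label{thm:main}
Suppose that A1 holds. There is an absolute constant $C$ such that, for any priors,
\begin{equation}\label{eq:main}
\FE(\epsilon)\le C\inf_{R\in(0,\infty],\ \ell\ge0}
\left\{\Big(1+\frac{\Delta}{\epsilon R}\Big)\big(n+H_f(R,\ell)\big)+\frac{n\ell\Delta}{\epsilon^2}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $R,\ell$ with $H=H_f(R,\ell)<\infty$. Let $Q\ge1$ be the expression in braces, and let $k$ be the smallest integer with $2^k\ge Q$. Then $\ell_k\ge\ell$ and $2^k\ge H$. In phase $k$, for each $a\in\mathcal L$, the models that are $\ell_k$-accurate on $B(a,R)$ therefore have $\bar\pi_a$-probability at least $e^{-H}-\frac12\exp(-2^k)\ge\frac12e^{-H}$. Moreover, $2^k\ge n\Delta/(\epsilon R)$ gives
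\[
r=\frac{\epsilon}{1000\,\ell_k}=\frac{n\Delta}{1000\,\epsilon\,2^k}\le\frac R4 .
\]
Thus Lemma~\ref{lem:phase} applies. As long as no iterate is $\epsilon$-stationary, phase $k$ keeps some model and uses at most
\[
8000\cdot2^k+1510\,(n+8000\cdot2^k)<10^8\cdot2^k
\]
evaluations, so it is not interrupted. No phase can run forever without evaluating $f$, since only Step 3 of Algorithm 1 uses no evaluation, and it deletes a model. Hence an $\epsilon$-stationary iterate occurs by phase $k$, and
\[
\FE(\epsilon)\le1+10^8(2^{k+1}-1)\le4\cdot10^8\,Q. \qedhere
\]
\end{proof}

A uniform prior on $\mathcal M$ and $R=\infty$ give \eqref{eq:intro}. If every prior gives probability $\frac12$ to the model $m=0$ and $\nabla f$ is $L$-Lipschitz, then \eqref{eq:main} is $\mathcal O(n+nL\Delta\epsilon^{-2})$, whatever the other models are. A poor family thus costs at most a constant factor over the finite-difference bound. The method knows neither $R$ nor $\ell$.

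\section{Surrogate models of the objective}\label{sec:models}

Families with real parameters are covered by discretization. In the next result the size of the model is also selected automatically. Let $X=B(x_0,9\Delta/\epsilon)$.

\begin{proposition}\label{prop:param}
Suppose that A1 holds. For each $q\ge1$, let $\{m_\theta:\theta\in[-1,1]^{d_q}\}$ be a family of models such that $\nabla m_\theta-\nabla m_{\theta'}$ is $\Gamma_q\|\theta-\theta'\|_\infty$-Lipschitz on $X$, with $\Gamma_q>0$. Let $\ell_q$ be the infimum, over this family, of the Lipschitz constant of $\nabla f-\nabla m_\theta$ on $X$. There is a prior, independent of $f$, for which
\[
\FE(\epsilon)=\mathcal O\left(\inf_{q\ge1}\Big\{n+\ln q+d_q\ln\Big(2+\frac{\Gamma_q\Delta}{\epsilon^2}\Big)+\frac{n\ell_q\Delta}{\epsilon^2}\Big\}\right).
\]
\end{proposition}

\begin{proof}
The cube $[-1,1]^{d_q}$ has a net of radius $\epsilon^2/(\Gamma_q\Delta)$ in the maximum norm with at most $(1+\Gamma_q\Delta\epsilon^{-2})^{d_q}$ points. Spread the probability $1/(q(q+1))$ uniformly on this net. One of its models is $\ell$-accurate on $X$ with $\ell=\ell_q+2\epsilon^2/\Delta$. Since $B(a,\Delta/\epsilon)\subset X$ for $a\in\mathcal L$, it remains to apply Theorem~\ref{thm:main} with $R=\Delta/\epsilon$.
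\end{proof}

Below, $\tilde{\mathcal O}$ hides logarithms of the problem parameters.

\paragraph*{Shallow Neural Networks.}
Consider
\[
m(x)=\sum_{i=1}^qc_i\,\phi\big(\ip{w_i}{x-x_0}+b_i\big),
\]
with all parameters in $[-W,W]$, where $\phi$ has bounded second and third derivatives. This includes SoftPlus, the sigmoid and SiLU. Here $d_q=q(n+2)$. Differentiating the Hessian with respect to the parameters shows that $\Gamma_q$ is polynomial in $q$, $n$, $1+W$ and $1+\Delta/\epsilon$. Simultaneously for all $q$, we obtain
\begin{equation}\label{eq:nn}
\FE(\epsilon)=\tilde{\mathcal O}(qn)+\mathcal O(n\ell_q\Delta\epsilon^{-2}).
\end{equation}
Take the width $q=5n$ used in \cite{TMG}, and let $\nabla f$ be $L$-Lipschitz. If $\ell_q\le L/n$, the bound is $\tilde{\mathcal O}(n^2)+\mathcal O(L\Delta\epsilon^{-2})$. The dimension-free leading term, obtained in \cite{TMG} when a run happens to have $S\ge n$, is here guaranteed by an approximation property. More generally, if $\ell_q\le Aq^{-\alpha}$ for all $q$ and some $\alpha>0$, balancing the two terms gives
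\[
\FE(\epsilon)=\tilde{\mathcal O}\big(n+n(A\Delta\epsilon^{-2})^{1/(1+\alpha)}\big).
\]

\paragraph*{Radial Basis Functions.}
For $m(x)=\sum_{i=1}^qc_i\exp(-\|x-x_0-y_i\|^2)$, with free coefficients and centres whose entries lie in $[-W,W]$, we have $d_q=q(n+1)$. Again $\Gamma_q$ is polynomial, and \eqref{eq:nn} holds. No linear tail is needed, since affine terms do not affect $\ell$-accuracy.

\paragraph*{Quadratic Models.}
This example uses models that change along the run. Suppose that $\|\nabla^2f\|\le L$, and that $\nabla^2f$ is $L_2$-Lipschitz and has at most $s\ge n$ nonzero entries at each point. The numbers $L,L_2,s$ are known, but the sparsity pattern is unknown and may vary. Take the uniform prior on the forms $\frac12x^TAx$, where $A$ is symmetric with at most $s$ nonzero entries, each a multiple of $L_2R/n$ in $[-L,L]$. Rounding $\nabla^2f(a)$ towards zero shows that $H_f(R,2L_2R)=\tilde{\mathcal O}(s)$. With $R=\sqrt{s\epsilon/(nL_2)}$,
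\[
\FE(\epsilon)=\tilde{\mathcal O}\big(s+\sqrt{nsL_2}\,\Delta\,\epsilon^{-3/2}\big).
\]
For $s=n^2$, this recovers the rate $n^{3/2}\epsilon^{-3/2}$ of the lazy Hessian method \cite{DG}, up to a logarithm.

\section{Lower bounds}\label{sec:lower}

We now show that \eqref{eq:main} cannot be improved as a bound valid for all priors. Particular families may of course be easier. The methods considered here know the prior and all the parameters.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $\epsilon,\Delta>0$, $\ell\ge0$ and $R\in(0,\infty]$. Set $J=\Delta/(\epsilon R)$ and let $H\ge C\ln(2+J)$. There is a finitely supported prior, the same at all points and with at most $e^H$ models if $R=\infty$, for which the class $\mathcal F$ of functions satisfying A1 and $H_f(R,\ell)\le H$ has these properties.
\begin{itemize}
\item[(i)] For every method, possibly randomized, there is $f\in\mathcal F$ such that, with probability at least $\frac12$, none of the first $c(1+J)H$ evaluated points is $\epsilon$-stationary.
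\item[(ii)] Suppose also that $H\ge n$ and $\ell\Delta\epsilon^{-2}\le cn/\ln n$. For every deterministic method, there is $f\in\mathcal F$ such that none of the first $c\,[(1+J)(n+H)+n\ell\Delta\epsilon^{-2}]$ evaluated points is $\epsilon$-stationary.
\end{itemize}
\end{theorem}

Part (i) hides a path in the plane, an idea used in \cite{BM,Vav}. We choose the path so that each short piece has a short description. The additional term in (ii) is the known bound of \cite{PTJ,XY}. Because our criterion concerns all evaluated points, we include its proof, which follows the chain construction of \cite{CDHS} and the resisting oracle of \cite{PTJ}. We take $x_0=0$.

\begin{proof}[Proof of (i)]
\emph{The functions.} Set
\[
M=\lfloor(1+J)H/64\rfloor,\qquad k=\lceil3\log_2M\rceil,\qquad N=2^k,\qquad\nu=\frac1{20N^2}.
\]
For $C$ large, $M\ge6$ and $k+3\le H/2$. On the intervals $(-\infty,0]$, $[0,1]$ and $[1,\infty)$, let $\lambda(t)$ equal $0$, $3t^2-2t^3$ and $1$, and let $A(t)$ equal $0$, $t^2$ and $2t-1$. Let $\chi(y)=\max\{1-4y^2,0\}^2$. Note that $|\chi'|\ge1$ wherever $\frac14\le\chi\le\frac34$.

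For $b\in\{0,1\}^M$, set $z_1=0$ and $z_{j+1}=(2z_j+b_j)\bmod N$. The \emph{edge} $(z_j,z_{j+1})$ encodes exactly the bits $b_{j-k},\dots,b_j$, where bits with nonpositive index are zero. Define
\begin{align*}
\gamma(t)&=\sum_{j=1}^M(z_{j+1}-z_j)\lambda(t-j),\\
\phi_b(t,y)&=-t+A(t)\big[1-(1-\lambda(t-M))\,\chi(y-\gamma(t))\big]+\nu y^2,\\
f_b(x)&=4\epsilon\tau\,\phi_b\Big(\frac{[x]_1}{\tau},\frac{[x]_2}{\nu\tau}\Big),\qquad\tau=\frac{\Delta}{4\epsilon(M+1)} .
\end{align*}
Since $\phi_b(0,0)=0$ and $\phi_b\ge-(M+1)$, each $f_b$ satisfies A1.

The prior gives probability $\frac12$ to the zero function and $2^{-M-1}$ to each $f_b$. On the \emph{strip} $j\le t<j+1$, with $1\le j\le M$, the function $\phi_b$ depends only on the $j$-th edge. Outside these strips it does not depend on $b$. A ball of radius $R$ meets at most $2R/\tau+2$ strips. The restriction of $f_b$ to it therefore depends on at most
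\[
\min\{M,\ k+2+2R/\tau\}\le k+2+\frac{32M}{1+J}\le H-1
\]
bits. Thus $H_{f_b}(R,\ell)\le H$, and $f_b\in\mathcal F$.

\emph{Stationary points.} Say that $(t,y)$ is a \emph{hit} if $1\le t<M+1$ and $|y-\gamma(t)|<\frac12$. At an $\epsilon$-stationary point we have $|\partial_t\phi_b|\le\frac14$ and $|\partial_y\phi_b|\le\frac\nu4$. Such a point must be a hit in strip $M$, because the other cases are impossible:
\begin{itemize}
\item If $t<1$, both terms of $\partial_y\phi_b=-A\chi'(y)+2\nu y$ have the sign of $y$. So $|y|\le\frac18$ and $\chi>\frac34$. Then $\partial_t\phi_b=-1+A'(1-\chi)\le-\frac12$.
\item If $t\ge1$ and the point is not a hit, then $\partial_t\phi_b=1$.
\item At a hit with $t<M$, we have $|y|\le N$, $A\ge1$ and $|\gamma'|\le\frac32N$. The bound on $\partial_y\phi_b$ gives $A|\chi'|\le3\nu N<1$, so $|1-2\chi|>\frac12$. Hence $|\partial_t\phi_b|=|1-2\chi+A\chi'\gamma'|>\frac12-\frac9{40}>\frac14$.
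\end{itemize}

\emph{Counting.} Every edge has the form $(z,2z+\beta)$ with $\beta\in\{0,1,-N,1-N\}$. On its strip, $\gamma=(1+\lambda)z+\lambda\beta$ with $\lambda=\lambda(t-j)$. A given point is therefore a hit for at most four edges. So each evaluation has at most five \emph{outcomes}, namely a miss or a hit with a specified edge, and the outcome determines the value.

Fix a deterministic method, draw $b$ uniformly, and consider the first $Q=\lfloor M/5\rfloor$ evaluations. The \emph{record} is the largest index of a strip hit so far, initially $0$. A \emph{leap} is a hit in a strip $j>i+k$ when the record is $i$.

Let $Y_{i,q}$ be the $q$-th point that the method would evaluate if all points in strips beyond $i$ were answered as misses. It depends only on $b_1,\dots,b_i$. It is the actual $q$-th point whenever the record before that evaluation is $i$. For $j>i+k$, the $j$-th edge is uniform among $2N$ edges and independent of $b_1,\dots,b_i$. A union bound over $i$ and $q$ shows that a leap occurs with probability at most $MQ\cdot4/(2N)\le1/M$.

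If strip $M$ is hit and no leap occurs, the edges hit contain all the bits, so the sequence of outcomes determines $b$. This happens for at most $5^Q\le2^{M/2}$ strings $b$. The probability of evaluating an $\epsilon$-stationary point is thus at most $1/M+2^{-M/2}<\frac12$. Averaging over the seed extends the conclusion to randomized methods.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix smooth nondecreasing functions $\Psi,\Phi\ge0$, bounded together with their first two derivatives, with $\Psi=0$ on $(-\infty,\frac12]$, $\Psi=1$ on $[1,\infty)$ and $\Phi'\ge3$ on $[-2,1]$. For $T\ge1$, let
\[
F(z)=-\sum_{i=1}^T\Psi(z_{i-1})\Phi(z_i),\qquad z_0=1 .
\]
Its Hessian is tridiagonal with bounded entries, and $\|\nabla F\|\le C_1\sqrt T$. Let $R_0=C_1\sqrt T+2$. Let $\Pi:\R^n\to B(0,2R_0)$ be a smooth radial map that is the identity on $B(0,R_0)$, is $1$-Lipschitz, and has an $\mathcal O(1/R_0)$-Lipschitz Jacobian. For orthonormal $u_1,\dots,u_T$, define
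\[
h(x)=F(z)+\tfrac12\|x\|^2,\qquad z_i=\ip{u_i}{\Pi(x)} .
\]
Then $\nabla h$ is $C_2$-Lipschitz and $h(0)-\inf h\le C_3T$, with absolute constants $C_1,C_2,C_3\geq1$.

We claim that $\|\nabla h(x)\|\ge2$ whenever $z_T<1$. If $\|x\|>R_0$, the quadratic term gives this. Otherwise, the first index $j$ with $z_j<1$ satisfies $\ip{u_j}{\nabla h(x)}\le z_j-\Phi'(z_j)\le-2$.

Take $T=\lfloor\ell\Delta/(C_2C_3\epsilon^2)\rfloor$. If $T=0$, then $n\ell\Delta\epsilon^{-2}=\mathcal O(H)$ and (i) suffices. Otherwise $1\le T\le n/4$ for $c$ small. Let $f(x)=\epsilon\mu\,h(x/\mu)$ with $\mu=C_2\epsilon/\ell$. This function satisfies A1 and the zero model is $\ell$-accurate, so $f\in\mathcal F$.

In the rescaled variables, run the method for $T$ stages of $\lfloor n/4\rfloor$ evaluations. In stage $t$, answer with $F(z_1,\dots,z_{t-1},0,\dots,0)+\frac12\|x\|^2$. After the stage, choose a unit vector $u_t$ orthogonal to $u_1,\dots,u_{t-1}$ and to $\Pi(x)$ for the points of this stage, with $|\ip{u_t}{\Pi(x)}|\le\frac12$ for all earlier points. The orthogonality conditions leave a subspace of dimension at least $n/2$. A uniform unit vector in it violates a given inequality with probability at most $2\exp(-n/(64R_0^2))$. Since there are at most $n^2/16$ points, $u_t$ exists for $c$ small.

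A point of stage $t$ has $z_t=0$ and $|z_i|\le\frac12$ for $i>t$. All answers therefore agree with $h$, and none of the $T\lfloor n/4\rfloor$ points is $\epsilon$-stationary for $f$. Taking the larger of this bound and the bound in (i), and using $H\ge n$, proves (ii).
\end{proof}

\section{Concluding remarks}

With exact values and a known bound on the optimality gap, the evaluations needed to reach a stationary iterate are bounded by the sum of two costs. One is the cost of describing an accurate surrogate in each region visited, plus one gradient per region. The other is the finite-difference cost of the curvature that the surrogate leaves unexplained. A single deterministic method attains the best balance between them, up to a constant factor. In the range of Theorem~\ref{thm:lower}(ii), no deterministic method does better for all priors.

Several questions remain. Algorithm 1 maintains a weight for every model and searches over all tests, and it would be useful to identify nonlinear families for which the same bound is attainable in polynomial time. Our analysis uses arbitrarily small finite-difference steps, so it does not cover noisy values. Finally, we do not know whether the logarithm in Theorem~\ref{thm:stop} is necessary.

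\appendix
\section{Supplementary result: a stopping rule}\label{app}

Finitely many values cannot certify stationarity without some known regularity. We therefore assume here that the accuracy parameters of the family are given.

\begin{theorem}\label{thm:stop}
Suppose that A1 holds and that $R\in(0,\infty]$, $\ell\ge0$ and $H<\infty$ with $H_f(R,\ell)\le H$ are known. Then a deterministic method stops and outputs an $\epsilon$-stationary point after
\[
\mathcal O\left(\Big(1+\frac{\Delta}{\epsilon R}\Big)(n+H)+\frac{n\ln(2n)\,\ell\Delta}{\epsilon^2}\right)
\]
evaluations.
\end{theorem}

\begin{proof}
Let $k=\lceil\log_2(2n)\rceil$, $\eta=\epsilon/(20k)$, $\delta=\eta/50$ and $\ell'=\max\{\ell,\,4\delta/R,\,\delta\epsilon/\Delta\}$. Condition each prior on a finite set of probability at least $1-\frac12e^{-H}$. Repeat \eqref{eq:call} with parameters $\ell',\eta$ and no budget, replacing the deletion in Step 3 of Algorithm 1 by the following procedure. Weights are not normalized until the procedure exits.

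For $0\le i\le k$, let $\theta_i=\epsilon/2+(3i+1)\eta$, and let $E_i$ be the set of models with $\|g_m(x)\|>\theta_i$ on entry. The condition of Step 3 gives $p(E_0)<\frac14$. For $i=1,\dots,k$, \emph{stage} $i$ repeats the following $2^i$ times, or until $E_i$ has no weight. Consensus refers here to the current weights conditioned on $E_i$.
\begin{itemize}
\item If there is no consensus at $x$, execute Step 2, with $u$ chosen for the conditional weights.
\item If there is a consensus $\hat g$, take a unit vector $u$ with $\hat g=\|\hat g\|u$, and compute an estimate $c$ of $\ip{\nabla f(x)}u$ to accuracy $\delta$. If $c>\theta_{i-1}+5\delta$, delete all models outside $E_{i-1}$ and exit. Otherwise delete the models of $E_i$ with $\|g_m(x)-\hat g\|\le\eta$.
\end{itemize}
Stage $k+1$ computes an estimate $g$ of $\nabla f(x)$ to accuracy $\delta$. If $\|g\|>\theta_k+5\delta$, it deletes all models outside $E_k$ and exits. Otherwise the method stops and outputs $x$. In that case $\|\nabla f(x)\|\le\theta_k+6\delta<\epsilon$.

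We check that a good model $m$ is never deleted. The bound $V\le4\delta$ in the proof of Lemma~\ref{lem:good} is unchanged. If $m\notin E_{i-1}$, then $\|\nabla f(x)\|\le\theta_{i-1}+4\delta$, so stage $i$ does not exit. If $m\in E_i$ and $\|g_m(x)-\hat g\|\le\eta$, then $\|\nabla f(x)\|>\theta_i-4\delta$ and $\|\nabla f(x)-\hat g\|\le\eta+4\delta$. Hence
\[
c\ge\|\nabla f(x)\|-2(\eta+4\delta)-\delta>\theta_i-2\eta-13\delta>\theta_{i-1}+5\delta,
\]
and the procedure exits and keeps $m$. Thus Lemma~\ref{lem:good} now holds without its condition on the iterates.

Suppose that the procedure exits in stage $i\le k+1$. It has used at most $2^{i+1}$ evaluations, and only models of $E_{i-1}$ remain. Their weight is at most $(0.99)^{2^{i-1}}$. For $i=1$ this follows from $p(E_0)<\frac14$. For $i\ge2$, each repetition in stage $i-1$ multiplied the weight of $E_{i-1}$ by at most $0.99$. The procedure can therefore be counted as $2^{i-1}$ informative rounds. The execution in which the method stops uses at most $2^{k+2}\le16n$ evaluations.

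It follows that the bound of Lemma~\ref{lem:phase}, increased by $16n$, holds for the entire run, so the method stops. With $r=\delta/\ell'$ we have $4r\le R$ and
\[
\frac{\Delta}{\epsilon r}=\max\Big\{\frac{1000\,k\ell\Delta}{\epsilon^2},\ \frac{4\Delta}{\epsilon R},\ 1\Big\},
\]
which gives the stated bound.
\end{proof}

\end{document}
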